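# Linear Classifiers from Weak Labeler Constraints under Log-Concave Inputs: A (2+μ)-Approximation and a Matching Statistical Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational problem behind learning from weak labelers as constraints. We are given $m$ labelers on $\mathbb R^d$ that may abstain, together with a bound $\eta_j$ on the error of each labeler on its coverage set, and we seek one linear classifier that respects all of the bounds. We assume that such a classifier exists and that the number of classes is constant. With more than two classes, the classifiers are one-versus-one. The errors and coverage sets of the labelers may be adversarial, as long as each labeler covers a $\gamma$ fraction of the inputs. For log-concave inputs and every fixed $\mu>0$, we find a classifier with error at most $(2+\mu)\eta_j+\epsilon$ against every labeler in time $\mathrm{poly}(m,d)\cdot\exp(\mathrm{polylog}(1/\gamma\epsilon))$. For standard Gaussian inputs, the time improves to $\mathrm{poly}(m,d)\cdot(1/\gamma\epsilon)^{O(\log\log(1/\gamma\epsilon))}$. The factor 2 is the exact threshold for statistical query algorithms: with Gaussian inputs and only three labelers, a factor $2-\mu$ requires complexity $d^{\Omega(\log(1/\epsilon))}$.

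## 1 Introduction

Programmatic weak supervision replaces labeled data by rules that label part of the input space and make mistakes (Ratner et al., 2016). Agrawal et al. (2025) proposed to use such rules without modeling their joint distribution. The learner receives a bound on the error of each labeler and looks for a classifier, within a hypothesis class, that disagrees with each labeler no more often than its bound allows. They showed that every such classifier has error guarantees, which can extend beyond the coverage sets. Their alternating minimization algorithm decreases an objective, but it is not known to reach a feasible classifier. Whether the guarantees can be obtained efficiently was left open, even for linear separators.

It is essential that the output belong to the hypothesis class, that is, that the learner be *proper*. A copy of a labeler satisfies that labeler's constraint while correcting none of its errors and predicting nothing where it abstains. Proper learning is NP-hard even for a single labeler when the input distribution is arbitrary (Guruswami & Raghavendra, 2009). The literature on noisy labels avoids this barrier by assuming log-concave inputs (Awasthi et al., 2017), and Agrawal et al. called for a connection with that literature. There are two obstacles. A labeler's error is measured on an arbitrary set of small probability, and conditioning on that set destroys log-concavity. In addition, one classifier must meet many constraints, whose bounds may have very different sizes.

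Recent work overcomes the first obstacle for improper learners. Diakonikolas, Kane & Ma (2026) and Diakonikolas, Iakovidis, Kane & Ma (2026) use boosting to learn under reweighted log-concave and Gaussian distributions, and they output combinations of many local hypotheses. The known proper constant-factor learners treat one labeler that never abstains (Awasthi et al., 2017; Zheng, 2026). Appendix A gives a fuller comparison.

First, we give a proper algorithm that overcomes both obstacles (Theorem 3.1(a)). Under log-concave inputs, it satisfies any feasible system of constraints on linear classifiers up to a factor $2+\mu$ and an additive $\epsilon$. Its running time is polynomial in the dimension and the number of labelers, and quasi-polynomial in the inverse coverage and in $1/\epsilon$. The algorithm keeps the median of its discrepancy from the target close to zero. If it exceeds a bound by a factor larger than 2, then this discrepancy has one sign on most of its mistakes, and that bias can be detected from unlabeled points.

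Second, we make the running time almost polynomial for Gaussian inputs (Theorem 3.1(b)). This takes two further tools. One is a convex program that extracts update directions at a cost governed by relative entropy. The other is a bound on the number of well-separated hyperplanes at which a labeler's errors can rise sharply, which lets the search store its progress in a short list.

Third, we show that the factor 2 cannot be improved by efficient statistical query algorithms, even with three labelers and Gaussian inputs (Theorem 4.2). When $\epsilon$ and the coverage are inverse polynomial in $d$, a factor $2+\mu$ takes time $d^{O(\log\log d)}$, whereas a factor $2-\mu$ has statistical query complexity $d^{\Omega(\log d)}$.

## 2 Weak Labeler Constraints on Linear Classifiers

**Setup:** Inputs $X\in\mathbb R^d$ have distribution $P_X$, and labels lie in $[K]$. A weak labeler is a map $g_j:\mathbb R^d\to[K]\cup\{\emptyset\}$, possibly randomized, where $\emptyset$ denotes abstention. The learner observes independent inputs together with the outputs of $g_1,\dots,g_m$. Let $D_j$ be the law of $(X,g_j(X))$ conditioned on $g_j(X)\ne\emptyset$, and put
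$$\mathrm{err}_j(f)=\Pr_{(X,Y)\sim D_j}(f(X)\ne Y).$$

**Hypothesis class:** A classifier in $\mathcal F$ is given by affine functions $\ell_{ab}(x)=\langle u_{ab},x\rangle+\theta_{ab}$ for $a\ne b$, with $\ell_{ba}=-\ell_{ab}$. It predicts $f_\ell(x)=a$ if $\ell_{ab}(x)>0$ for all $b\ne a$. If there is no such $a$, its output counts as an error. For $K=2$ this is the class of halfspaces. For larger $K$ it contains, up to null sets, every argmax of affine scores.

**Assumptions:** For measures, $\nu\le\Lambda Q$ means that $\nu(E)\le\Lambda Q(E)$ for every measurable $E$. The learner knows numbers $\eta_j,\gamma,\Lambda$ such that:

- **(A1)** Some $f^*\in\mathcal F$ has $\mathrm{err}_j(f^*)\le\eta_j$ for all $j$.
- **(A2)** $\Pr(g_j(X)\ne\emptyset)\ge\gamma$ for all $j$.
- **(A3)** $P_X\le\Lambda Q$, where $Q$ has a log-concave density and the learner can sample from $Q$.

If $P_X$ is itself log-concave, take $Q=P_X$ and $\Lambda=1$.

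**Conventions:** We fix $K$ and $\mu\in(0,1]$. The constants $C,c$ and those hidden in $O(\cdot)$ depend only on $K$ and $\mu$, and may change from line to line. Running times count real arithmetic operations and samples. We take $\epsilon\le 1/100$ and write
$$\Gamma=\frac{\Lambda}{\gamma\epsilon},\qquad \beta=\frac{\mu}{20},\qquad \kappa=\frac{\beta}{K^2},\qquad L=\ln\frac{100\,\Gamma}{\kappa},\qquad \bar\eta_j=\eta_j+\frac\epsilon3 .$$
Then $L\ge 8$, $\kappa\bar\eta_j\ge 2e^{-L}$, and the input marginal of $D_j$ is at most $e^LQ$.

The class $\mathcal F$ is affinely invariant. Using $\mathrm{poly}(d)$ samples we may therefore arrange, with probability $0.99$, that the mean of $Q$ has norm at most 1 and its covariance lies between $\frac12I$ and $2I$. We skip this step if $Q=N(0,I)$. By standard facts (Lovász & Vempala, 2007), for every unit $v$ and $X\sim Q$,
$$\langle v,X\rangle\text{ has density at most }2,\text{ median in }[-3,3],\text{ and }\Pr(|\langle v,X\rangle|\ge t)\le Ce^{-ct}.\tag{1}$$
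Fix $B=O(L)$ such that $Q(|\langle v,x\rangle|\ge B-4)\le e^{-2L}$ for all unit $v$.

## 3 Algorithms

This section establishes our main result. The supporting lemmas are proved in Appendices B to D.

**Theorem 3.1.** *Under (A1)–(A3), a randomized algorithm returns, with probability at least $0.9$, a classifier $\hat f\in\mathcal F$ such that*
$$\mathrm{err}_j(\hat f)\le(2+\mu)\eta_j+\epsilon\qquad\text{for all }j\in[m].$$

*(a) Its running time is $(md)^{O(1)}\exp\big((\log\Gamma)^{O(1)}\big)$.*

*(b) If $Q=N(0,I)$, its running time is $(md)^{O(1)}\,\Gamma^{O(\log\log\Gamma)}$.*

### 3.1 What a violated constraint reveals

We first normalize the target. Rescale each nonconstant $\ell^*_{ab}$ so that its linear part is a unit vector, and clip its offset to $[-B,B]$. Replace a constant $\ell^*_{ab}$ by $x_1\pm B$, using the sign of the constant (either sign if it is zero). Each change adds at most $e^{-L}$ to each error, and $K^2e^{-L}\le\epsilon/3$. For the proof of Theorem 3.1 we may thus assume
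$$\|u^*_{ab}\|=1,\qquad|\theta^*_{ab}|\le B,\qquad\mathrm{err}_j(f^*)\le\bar\eta_j .$$
It suffices to reach errors at most $(2+\mu)\bar\eta_j$.

The *state* of the algorithm consists of the functions $\ell_{ab}$ and scales $\sigma_{ab}=\sigma_{ba}>0$. We call $r_{ab}=\ell^*_{ab}-\ell_{ab}$ the residual and write $\Delta_{ab}=u^*_{ab}-u_{ab}$.

**Definition 3.2.** A state is *good* if, for all $a\ne b$,
$$\sigma_{ab}/2\le\|\Delta_{ab}\|\le\sigma_{ab}\qquad\text{and}\qquad|\mathrm{median}_Q(r_{ab})|\le\beta\sigma_{ab}/8 .$$
A unit vector $v$ is *visible* for a distribution $\nu$ if $|\nu(\langle v,x\rangle>t)-Q(\langle v,x\rangle>t)|\ge\beta/2$ for some $t$.

The mistakes of $f_\ell$ are partitioned into the cells
$$E_{ab}=\{(x,y):y=a,\text{ and }b\text{ is the smallest index other than }a\text{ with }\ell_{ab}(x)\le0\}.$$

**Lemma 3.3.** *Suppose that the state is good and $\mathrm{err}_j(f_\ell)>(2+\mu/2)\bar\eta_j$. Then some ordered pair $(a,b)$, which we call a witness, has the following properties, where $\sigma=\sigma_{ab}$.*

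1. *$\gamma D_j(E_{ab})\ge e^{-L}$. The law $\nu$ of $X$ under $D_j(\cdot\mid E_{ab})$ satisfies $\nu\le e^LQ$, and $\Delta_{ab}/\|\Delta_{ab}\|$ is visible for $\nu$.*
2. *$p_1:=D_j(Y=a,\,-B\sigma\le\ell_{ab}(X)\le0)\ge\kappa\bar\eta_j$, and $p_2:=D_j(Y=a,\,\ell_{ab}(X)<-B\sigma)\le2\bar\eta_j$.*
3. *$\sigma\ge\sigma_{\min}:=e^{-2L}/(2B)$.*

### 3.2 Sampling an update direction

The next step converts visibility into a short random vector that correlates with the unknown direction.

**Definition 3.4.** A *probe of radius $M\ge1$* is a randomized procedure that samples from $Q$ and from a distribution $\nu$, runs in time $(dL)^{O(1)}$, and returns $z\in\mathbb R^d$ with $\|z\|\le M$. We require constants $k\in\mathbb N$ and $c_0>0$ such that
$$\mathbb E\langle v,z\rangle^{2k}\ge2c_0^{2k}$$
whenever $\nu\le e^LQ$ and $v$ is visible for $\nu$.

**Proposition 3.5.** *(a) There is a probe of radius $(L+\ln\ln3d)^{O(1)}$. (b) If $Q=N(0,I)$, there is a probe of radius $O(\sqrt L)$.*

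Random steps along probes halve $\|\Delta_{ab}\|$ with probability $e^{-O(M^2)}$, and Lemma 3.3 shows that $O(L)$ halvings suffice. This will give Theorem 3.1(a). For Gaussian $Q$ it would give time $e^{O(L^2)}$, because the algorithm cannot tell which of its halvings succeeded.

### 3.3 Storing progress

Property 2 of Lemma 3.3 can be tested, and few hyperplanes have it. Call a unit vector $w$ a *$\tau$-edge* of a measure $\nu$ if, for some $t$,
$$\nu(t-\tau\le\langle w,x\rangle\le t)\ \ge\ \max\Big\{e^{-L},\ \frac\kappa6\,\nu(\langle w,x\rangle\le t)\Big\}.$$

**Lemma 3.6.** *Let $\nu\le e^LN(0,I)$ have total mass at most 1, and let $q=\lceil5L\rceil$. Consider a set of $\tau$-edges of $\nu$ in which any two distinct members satisfy $\|w\pm w'\|\ge35q^2\tau/\kappa$ for both signs. This set has at most $32e^{3L}$ elements.*

We will store one representative from each cluster of edges. Restarting from a representative loses a factor of order $R:=70q^2B/\kappa=O(L^3)$ in precision, which only $O(\log L)$ halvings recover.

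### 3.4 Summary of the learning algorithm

The algorithm keeps lists $\mathcal P(j,a,\sigma)$ of unit vectors, all initially empty. Let $\mathcal P$ consist of $e_1$, all listed vectors, and their negatives. Put $I=\lceil\log_2(1/\sigma_{\min})\rceil=O(L)$ and $T=\lceil CM^2L\rceil$, where $C$ is large. The algorithm repeats the following *run*, keeping the lists from one run to the next and always using fresh samples.

**Start.** For each $a<b$, choose uniformly $w\in\mathcal P$, $\rho\in\{1,\frac12,\dots,2^{-I}\}$ and $\theta\in[-B-7,B+7]$. Set $\ell_{ab}(x)=(1-\rho)\langle w,x\rangle+\theta$ and $\sigma_{ab}=2\rho$.

**Iterate $T$ times.**

1. **Check.** Estimate every $\mathrm{err}_j(f_\ell)$. If each estimate is at most $(2+3\mu/4)\bar\eta_j$, return $f_\ell$ and halt. Otherwise let $j$ be an index for which this fails.
2. **Select.** Choose an ordered pair $(a,b)$ uniformly, and write $u=u_{ab}$ and $\sigma=\sigma_{ab}$.
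3. **Record** (only in case (b)). Estimate the probabilities $p_1,p_2$ of Lemma 3.3. Suppose that $\|u\|\ge\frac12$, $\hat p_1\ge\frac34\kappa\bar\eta_j$ and $\hat p_2\le\frac94\bar\eta_j$. Then add $w=u/\|u\|$ to $\mathcal P(j,a,\sigma)$, unless that list already has a vector within distance $R\sigma$ of $w$ or $-w$.
4. **Move.** Run the probe on the input marginal of $D_j(\cdot\mid E_{ab})$ to obtain $z$. Draw an integer $i\ge0$ with probability $2^{-i-1}$, and put $\lambda=\min(c_02^i,M)$. Then:
   - add $\pm\frac{\lambda\sigma}{4M^2}z$ to $u_{ab}$, with a random sign;
   - add a uniform element of $[-8\sigma,8\sigma]$ to $\theta_{ab}$;
   - halve $\sigma_{ab}$ with probability $\frac12$.

   The entries for $(b,a)$ change accordingly.

If the probe needs $n$ points, we look for them among $\lceil2ne^L\rceil$ draws and set $z=0$ if too few are found. An estimate for labeler $j$ is *accurate* if it is within $\kappa\bar\eta_j/4$ of the truth. Using $e^{O(L)}$ samples per estimate, times the logarithm of the total number of estimates, we ensure that all estimates are accurate with probability $0.99$. Each estimate is also accurate with conditional probability at least $1-1/(100m)$ given the past.

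For the analysis, let $\rho_{ab}$ be the smallest $\rho\in\{\frac12,\dots,2^{-I}\}$ such that $\mathcal P$ has a vector within distance $\rho$ of $u^*_{ab}$. Put $\rho_{ab}=1$ if there is none.

**Lemma 3.7.** *With probability at least $(|\mathcal P|e^{CL})^{-K^2}$, a run starts in a good state with $\sigma_{ab}=2\rho_{ab}$ for all pairs.*

**Lemma 3.8.** *Let $2\le A\le e^{O(L)}$, and suppose that a run starts in a good state with scales $\sigma^0_{ab}$. With probability at least $A^{-CM^2}$, the run reaches an iteration, with all of its estimates accurate up to and including that iteration, at which one of the following happens:*

- *it returns a classifier; or*
- *the state is good, and the selected pair is a witness with $\sigma_{ab}\le\sigma^0_{ab}/A$.*

*Proof of Theorem 3.1.* When the estimates are accurate, a returned classifier has $\mathrm{err}_j\le(2+\mu)\bar\eta_j\le(2+\mu)\eta_j+\epsilon$. It remains to bound the number of runs needed.

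(a) Here $|\mathcal P|=2$. Apply Lemma 3.8 with $A=4/\sigma_{\min}$. Since $\sigma^0_{ab}\le2$, property 3 of Lemma 3.3 excludes the second outcome. Each run therefore returns with probability at least $\exp(-CM^2L)$, and $\exp(CM^2L)$ runs suffice with probability $0.99$. By Proposition 3.5(a), this number is at most
$$\exp(L^{C})\exp\big(C(\ln\ln3d)^{C}\big)\le Cd\exp(L^C).$$

(b) Suppose that the estimates so far are accurate. A vector added to $\mathcal P(j,a,\sigma)$ has $p_1\ge\kappa\bar\eta_j/2\ge e^{-L}$ and $p_2\le\frac52\bar\eta_j\le5p_1/\kappa$. It is therefore a $2B\sigma$-edge of the measure $D_j(X\in\cdot\,,Y=a)$. By Lemma 3.6, each list has at most $32e^{3L}$ elements. At most $I+T+1$ scales occur, so $|\mathcal P|\le me^{CL}$.

Apply Lemma 3.8 with $A=8R$. In its second outcome, the witness has $\sigma\le\rho_{ab}/(4R)$. Hence $\|u\|\ge\frac12$ and $\|w-u^*_{ab}\|\le2\sigma$, and property 2 ensures that the test in step 3 passes. After that step, $\mathcal P$ has a vector within distance $(R+2)\sigma\le\rho_{ab}/2$ of $u^*_{ab}$. Also $\rho_{ab}/2\ge\sigma\ge2^{-I}$ by property 3. So $\rho_{ab}$ drops by a factor of at least 2.

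The $\rho_{ab}$ never increase, so there are at most $K^2I$ drops. Since $M^2=O(L)$, each run returns or causes a drop with probability at least $p=m^{-C}L^{-CL}$, conditionally on any past with accurate estimates. After $C(K^2I+1)/p$ runs, with probability $0.99$, the algorithm has either returned or made an inaccurate estimate. The total time is $(md)^{O(1)}e^{O(L\log L)}$. ∎

## 4 Theoretical Analysis of the Guarantee

### 4.1 Error guarantee on the entire input space

Let $\widetilde{\mathcal F}(\eta)$ be the set of classifiers in $\mathcal F$ that satisfy the bounds $\eta=(\eta_j)$. Its *diameter* is the supremum of $P_X(f\ne f')$ over pairs of its members. Its *agreement region* is the set of inputs on which all of its members agree. Because our output is proper, the analysis of Agrawal et al. (2025) applies to it.

**Corollary 4.1.** *Assume (A1)–(A3), let the true classifier $f^*$ lie in $\widetilde{\mathcal F}(\eta)$, and put $\eta_j'=(2+\mu)\eta_j+\epsilon$. With probability at least $0.9$, the output of Theorem 3.1 equals $f^*$ on the agreement region of $\widetilde{\mathcal F}(\eta')$ and satisfies*
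$$P_X(\hat f\ne f^*)\le\mathrm{diam}\,\widetilde{\mathcal F}(\eta').$$
*No learner, whatever its running time, has expected error below $\frac12\mathrm{diam}\,\widetilde{\mathcal F}(\eta)$ in the worst case over $f^*\in\widetilde{\mathcal F}(\eta)$.*

*Proof.* Both $\hat f$ and $f^*$ lie in $\widetilde{\mathcal F}(\eta')$. For the last claim, the learner's observations are the same for every target in $\widetilde{\mathcal F}(\eta)$, and the triangle inequality applies to any two of these targets. ∎

### 4.2 The factor two is necessary

A statistical query (SQ) algorithm (Kearns, 1998) submits functions with values in $[-1,1]$ and receives their expectations up to an additive tolerance $\tau$.

**Theorem 4.2.** *Fix $\mu\in(0,1]$. Let $\epsilon$ be sufficiently small and $d\ge\ln^2(1/\epsilon)$. There are three explicit binary labelers on $\mathbb R^{d+1}$, bounds $\eta_j\le0.3$, and a family of input distributions $P_v\le\frac32N(0,I)$, such that (A1) and (A2) hold for each $P_v$ with $\gamma=\epsilon$, and the following is true.*

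*Suppose that an algorithm makes $N$ queries of tolerance $\tau$ and, for every $P_v$, returns with probability at least $\frac12$ a halfspace with $\mathrm{err}_j\le(2-\mu)\eta_j+\epsilon$ for all $j$. Then*
$$N/\tau^2\ge d^{\,c\ln(1/\epsilon)}.$$
*The same bound holds for exactly Gaussian inputs and $\gamma=\epsilon/2$, with three randomized labelers that are accessed through queries on the inputs and the labelers' outputs.*

The algorithm of Theorem 3.1(a) uses the data only through estimates of probabilities and of moments of constant order. It is therefore an SQ algorithm with tolerance $(d\Gamma)^{-O(1)}$. In this model, complexity of the form $\mathrm{poly}(m,d)\cdot F(\Gamma)$ is achievable for every factor above 2, and for no factor below 2 whatever the function $F$.

## 5 Conclusion

Under log-concave inputs, feasible weak labeler constraints on linear classifiers can be met up to a factor $2+\mu$ and a small additive error, with no assumption on where the labelers abstain or err. Efficient SQ algorithms cannot achieve a factor below 2.

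Several questions remain. We do not know whether the $\log\log\Gamma$ in the Gaussian exponent can be removed. Our exponents depend on $\mu$ and $K$, and the algorithm is not meant to be practical. It finds a nearly feasible classifier but does not minimize a regularizer. For $K>2$, its output is one-versus-one even when the target is an argmax of affine scores.

## A Additional Related Work

### A.1 Constraints and noisy labels

Balsubramani & Freund (2015) and Arachie & Huang (2021) impose error bounds on unrestricted soft labels. Their problems are convex because the labels need not come from a hypothesis class.

For one labeler with full coverage and log-concave inputs, polynomial-time proper constant-factor learners are due to Awasthi et al. (2017) for homogeneous halfspaces and to Zheng (2026) for affine ones. Tikhonov & Vasilyan (2026) obtain additive error $\epsilon$ under Gaussian inputs in time $d^{\mathrm{poly}(1/\epsilon)}$.

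The partial learning model of Diakonikolas, Kane & Ma (2026) corresponds to one abstaining labeler. They obtain any factor above 1 in quasi-polynomial time under log-concave inputs. Diakonikolas, Iakovidis, Kane & Ma (2026) obtain polynomial time under Gaussian-smooth distributions. These results cover richer classes than ours, but they are improper and concern a single error objective. Theorem 4.2 shows that factors near 1 do not carry over to proper learning under several constraints.

### A.2 Sources of the techniques

Searching over corrections derived from the current mistakes appears in Diakonikolas, Kane & Manurangsi (2019). It also appears in Diakonikolas, Iakovidis & Ma (2026b), who obtain a proper learner with error $\tilde O(\eta)$ on the hypercube in quasi-polynomial time. Pairwise classifiers are used for robust multiclass learning by Diakonikolas, Iakovidis & Ma (2026a).

Our log-concave probe adapts the discrepancy finder of Diakonikolas, Kane & Ma (2026), which combines moment tensors with isoperimetry. It uses the adjusted polynomials of Liu & Li (2022). The bound on the conditional mean in our Gaussian probe is a standard relation between entropy and drift; see Lehec (2013). Pruning a search by near-orthogonality goes back at least to Kushilevitz & Mansour (1993). The lower bound uses the hidden-direction method and polynomial correction of Diakonikolas, Kane & Stewart (2017), with an average over directions as in Diakonikolas, Kane, Ren & Sun (2023).

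## B Proofs for the Random Walk

### B.1 Proof of Lemma 3.3

Call $(x,y)$ *clean* if $f^*(x)=y$, and let $\mathcal E=\mathrm{err}_j(f_\ell)$. The clean mistakes of $f_\ell$ have mass at least $\mathcal E-\bar\eta_j\ge(\frac12+2\beta)\mathcal E$. Summing over the fewer than $K^2$ cells and using $\mathcal E\ge2\bar\eta_j$, we find a cell $E=E_{ab}$ with
$$D_j(E\cap\text{clean})\ge(\tfrac12+\beta)D_j(E)+2\kappa\bar\eta_j.\tag{2}$$
We now drop the subscripts $ab$.

Inequality (2) gives $D_j(E)\ge2\kappa\epsilon/3$, which implies the first two assertions of property 1. At a clean point of $E$ we have $\ell^*>0\ge\ell$, and so $r>0$. Thus $\nu(r>0)\ge\frac12+\beta$. Under $Q$, the density of $r$ is at most $2/\|\Delta\|\le4/\sigma$, and its median is within $\beta\sigma/8$ of zero. Thus $Q(r>0)\le\frac12+\beta/2$, and $\Delta/\|\Delta\|$ is visible.

By (1) and goodness,
$$|\theta^*-\theta|\le4\sigma.\tag{3}$$
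Hence $|r|\le B\sigma$ outside an exceptional set of $D_j$-mass at most $e^{-L}\le\kappa\bar\eta_j$. By (2), the clean points of $E$ outside this set have mass at least $\kappa\bar\eta_j$. They satisfy $-B\sigma\le\ell\le0$, which proves the bound on $p_1$. They also satisfy $0<\ell^*\le B\sigma$. Therefore $e^{-L}\le\kappa\bar\eta_j\le e^L\cdot2B\sigma$, which is property 3.

Finally, a nonexceptional point with $y=a$ and $\ell<-B\sigma$ has $\ell^*<0$, so it is not clean. Hence $p_2\le\bar\eta_j+\kappa\bar\eta_j\le2\bar\eta_j$. ∎

### B.2 Proof of Lemma 3.7

For each pair, suppose that the algorithm chooses $\rho=\rho_{ab}$ and, if $\rho<1$, a vector $w$ within distance $\rho$ of $u^*_{ab}$. Since $u^*_{ab}$ and $w$ are unit vectors,
$$\rho\le\|u^*_{ab}-(1-\rho)w\|\le2\rho .$$
The offset that makes the median of the residual zero lies in $[-B-6,B+6]$. The random offset falls within $\beta\sigma_{ab}/8$ of it with probability $\beta\sigma_{ab}/(8B+56)\ge e^{-CL}$. Multiplying over the pairs proves the lemma. ∎

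### B.3 Proof of Lemma 3.8

**One move.** Suppose that the state is good and the selected pair is a witness. Put $v=\Delta/\|\Delta\|$. By property 1 and Markov's inequality, the probe receives its samples with probability at least $\frac12$. Conditionally on this event, the samples are independent with law $\nu$.

Let $\pi_i=\Pr(|\langle v,z\rangle|\ge c_02^i)$ for the output of the probe. Then
$$2c_0^{2k}\le\mathbb E\langle v,z\rangle^{2k}\le c_0^{2k}+\sum_{i\ge0}(c_02^{i+1})^{2k}\pi_i .$$
So some $i$, determined by $\nu$ and $v$, has $\pi_i\ge2^{-(2k+1)(i+1)}$. In particular $c_02^i\le M$.

Suppose that the algorithm draws this $i$, that $|\langle v,z\rangle|\ge\lambda=c_02^i$, and that the random sign is that of $\langle v,z\rangle$. Using $\sigma/2\le\|\Delta\|\le\sigma$, the new difference $\Delta'$ satisfies
$$\|\Delta'\|^2\le\|\Delta\|^2-\frac{\lambda^2\sigma\|\Delta\|}{2M^2}+\frac{\lambda^2\sigma^2}{16M^2}\le\Big(1-\frac{3\lambda^2}{16M^2}\Big)\|\Delta\|^2 .$$
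The move has length at most $\sigma/4$, so
$$\sigma/4\le\|\Delta'\|\le e^{-c4^i/M^2}\|\Delta\|.\tag{4}$$

One of the scales $\sigma$ and $\sigma/2$ is valid for $\Delta'$, and it is chosen with probability at least $\frac12$. By (1) and (3), the median of the residual is at most $7\sigma$ in absolute value before the offset changes. The random change brings it within $\beta\sigma/16$ of zero with probability $\beta/128$. Altogether, with probability at least $e^{-C4^i}$, the new state is good and (4) holds.

**Many moves.** If step 1 is accurate and does not return, the chosen $j$ satisfies the hypothesis of Lemma 3.3. Fix one witness for each good state and each such $j$. Consider an iteration that begins in a good state and whose estimates are accurate.

- It is *final* if it returns, or if it selects the fixed witness and $\sigma_{ab}\le\sigma^0_{ab}/A$. Give it cost $C_1$.
- It is *guided* if it selects the fixed witness, $\sigma_{ab}>\sigma^0_{ab}/A$, and the move succeeds as above. Give it cost $C_14^i$.

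For a large enough constant $C_1$, every iteration that begins in a good state satisfies
$$\mathbb E\big[\mathbf 1\{\text{guided or final}\}\,e^{\text{cost}}\mid\text{past}\big]\ge1 .$$
Let $W_n$ be the exponential of the total cost of the first $n$ iterations if all of them are guided or final, and zero otherwise. Freeze $W_n$ after a final iteration. Then $W_n$ is a submartingale, so $\mathbb EW_T\ge1$.

Along guided iterations, the lower bound in (4) keeps $\|\Delta_{ab}\|$ at least $\sigma^0_{ab}/(4A)$. The upper bound in (4) then gives $\sum4^i\le CM^2\ln(4A)$, where the sum is over guided iterations. In particular there are fewer than $T$ of them. So $W_T\ne0$ only if a final iteration has occurred, and always $W_T\le A^{CM^2}$. A final iteration therefore occurs with probability at least $A^{-CM^2}$. ∎

## C Construction of the Probes

**Lemma C.1.** *There are constants $k\in\mathbb N$ and $\delta>0$ with the following property. If $\nu\le e^LQ$ and $v$ is visible for $\nu$, then $|\mathbb E_\nu\langle v,X\rangle^l-\mathbb E_Q\langle v,X\rangle^l|>\delta$ for some $l\le k$.*

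*Proof.* Suppose not. Then there are random variables $\xi_n$ satisfying (1), and random variables $\zeta_n$, whose first $n$ moments differ by at most $1/n$ and whose distribution functions differ somewhere by at least $\beta/2$.

By the tail bound in (1), a subsequence of $\xi_n$ converges in law and in all moments to a variable $\xi$. This limit has exponential tails, so it is determined by its moments. Its distribution function is continuous by the density bound in (1). The method of moments gives $\zeta_n\to\xi$ in law along the same subsequence. Both sequences of distribution functions then converge uniformly to that of $\xi$, a contradiction. ∎

If $\nu\le e^LQ$ is a probability distribution, Jensen's inequality gives, for every function $p$,
$$\mathbb E_\nu|p|\le(\mathbb E_\nu|p|^L)^{1/L}\le e\,(\mathbb E_Q|p|^L)^{1/L}.\tag{5}$$
In particular, moments of $\nu$ of constant order are at most $L^{O(1)}$.

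### C.1 Proof of Proposition 3.5(a)

We use two published facts about a log-concave distribution on $\mathbb R^n$.

- If its covariance is at most $2I$, then $\mathrm{Var}(p)\le C\ln(3n)\,\mathbb E\|\nabla p\|^2$ for smooth $p$ (Klartag, 2023).
- If $p$ is a polynomial of degree $l$ and $s\ge2$, then $(\mathbb E|p|^s)^{1/s}\le(Cs)^l(\mathbb Ep^2)^{1/2}$ (Carbery & Wright, 2001).

**Tensors that detect visibility.** Define symmetric tensors $\mathsf A_l(x)$ by the expansion, for $\xi$ near zero,
$$\frac{e^{\langle\xi,x\rangle}}{\mathbb E_Qe^{\langle\xi,X\rangle}}=\sum_{l\ge0}\frac{\langle\mathsf A_l(x),\xi^{\otimes l}\rangle}{l!},$$
and put $\mathsf T_l=\mathbb E_\nu\mathsf A_l(X)$. Comparing coefficients gives
$$\mathbb E_\nu\langle v,X\rangle^l-\mathbb E_Q\langle v,X\rangle^l=\sum_{i=1}^l\binom li\langle\mathsf T_i,v^{\otimes i}\rangle\,\mathbb E_Q\langle v,X\rangle^{l-i}.$$
By Lemma C.1 and (1), a visible $v$ has $|\langle\mathsf T_l,v^{\otimes l}\rangle|\ge\delta_1$ for some $l\in[k]$, where $\delta_1>0$ is a constant.

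**Their size.** Let $U$ be a nonzero subspace, and let $\mathsf S$ be a symmetric tensor in $U^{\otimes l}$ with $1\le l\le k$. The polynomial $\langle\mathsf A_l(x),\mathsf S\rangle$ depends only on the projection of $x$ onto $U$ and has mean zero under $Q$. Its derivative in a direction $h$ is $l\langle\mathsf A_{l-1}(x),\mathsf S(h,\cdot)\rangle$. Applying the first fact $l$ times to the marginal of $Q$ on $U$ gives
$$\mathbb E_Q\langle\mathsf A_l,\mathsf S\rangle^2\le C\ln^l(3\dim U)\,\|\mathsf S\|_F^2 .$$
Write $\mathsf T|_U$ for the projection of a tensor onto $U^{\otimes l}$. The second fact and (5) now give
$$\|\mathsf T_l|_U\|_F\le CL^k\ln^{k/2}(3\dim U).\tag{6}$$

**The probe.** Choose $l\in[k]$ uniformly. The entries of $\mathsf T_l$ are fixed polynomials in moments of $Q$ and $\nu$ of order at most $k$. So $(dL)^{O(1)}$ samples give a symmetric estimate $\hat{\mathsf T}$ with $\|\hat{\mathsf T}-\mathsf T_l\|_F\le\delta_1/4$, with probability at least $\frac12$. Assume that this holds and that $l$ is the index found above.

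View $\hat{\mathsf T}$ as a $d\times d^{l-1}$ matrix. Let $U$ be the span of its left singular vectors with singular value at least $\delta_1/(4k)$. By (6) applied to $\mathbb R^d$, we have $\dim U\le(L\ln3d)^{O(1)}$. By (6) applied to $U$, we have $\|\hat{\mathsf T}|_U\|_F\le M/2$ for a suitable $M=(L+\ln\ln3d)^{O(1)}$.

Replace $v$ by its projection onto $U$ in one argument of $\hat{\mathsf T}$ at a time. By symmetry, each replacement changes the value by at most $\delta_1/(4k)$. Hence $|\langle\hat{\mathsf T}|_U,v^{\otimes l}\rangle|\ge\delta_1/2$.

Let $z'$ be the matrix $\hat{\mathsf T}|_U$ applied to a standard Gaussian vector in $\mathbb R^{d^{l-1}}$. Return $z=z'$ if $\|z'\|\le M$, and $z=0$ otherwise. The variable $\langle v,z'\rangle$ is a centered Gaussian with standard deviation at least $\delta_1/2$, and $\Pr(\|z'\|>M)\le\frac14$. Thus $|\langle v,z\rangle|\ge\delta_1/4$ with conditional probability at least $\frac13$, and with overall probability at least $1/(6k)$. ∎

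### C.2 Proof of Proposition 3.5(b)

Let $X\sim\nu$, and let $Z\sim N(0,I)$ be independent of $X$. Put
$$G=(X+Z)/\sqrt2,\qquad H=(X-Z)/\sqrt2,\qquad\psi(h)=\mathbb E[G\mid H=h].$$
If $\nu$ were standard Gaussian, $\psi$ would vanish. We show that $\psi$ is short, and that any short vectors that imitate its low-order moments form a probe.

**The conditional mean is short.** The pair $(G,H)$ has density at most $e^L$ with respect to two independent standard Gaussians. Let $\omega$ be the density of $H$ with respect to $N(0,I)$. For every $y\in\mathbb R^d$, Jensen's inequality gives
$$e^{\langle y,\psi(h)\rangle}\le\mathbb E[e^{\langle y,G\rangle}\mid H=h]\le\frac{e^L}{\omega(h)}\,e^{\|y\|^2/2}.$$
Taking $y=\psi(h)$ and averaging over $H$ yields $\mathbb Ee^{\|\psi(H)\|^2/2}\le e^L$. Hence
$$\Pr(\|\psi(H)\|\ge\sqrt{2L}+t)\le e^{-t^2/2}\qquad(t\ge0).$$
Let $k$ be as in Lemma C.1, and let $\delta_0\le1$ be a small constant chosen below. For $M=\sqrt{2L}+C$ with $C$ large enough,
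$$\mathbb E(\|\psi(H)\|-M)_+^{2k}\le\delta_0^{2k}/20.\tag{7}$$

**The probe.** Draw $n=(dL)^{O(1)}$ independent pairs $(G_i,H_i)$. Find $\psi_1,\dots,\psi_n\in\mathbb R^d$ satisfying the convex constraints
$$\frac1n\sum_i(\|\psi_i\|-M)_+^{2k}\le\delta_0^{2k},\qquad\Big\|\frac1n\sum_i(\psi_i-G_i)\otimes H_i^{\otimes l}\Big\|_F\le\delta_0\quad(0\le l<2k).\tag{8}$$
Let $z_i$ be the projection of $\psi_i$ onto the ball of radius $M$, and return a uniformly random $z_i$. Return zero if no solution is found.

The tensors $(\psi(H)-G)\otimes H^{\otimes l}$ have mean zero and second moment $(dL)^{O(1)}$. By (7) and the inequalities of Markov and Chebyshev, with probability at least $0.8$ the choice $\psi_i=\psi(H_i)$ satisfies (8) with every right-hand side halved. The constraints force $\|\psi_i\|\le M+n$. Given this bound and this slack, the ellipsoid method solves (8) in polynomial time.

**Every solution detects every visible direction.** Fix a visible $v$, and put $\xi=\langle v,H\rangle$ and $a_l=\mathbb E\xi^l$. Since $G=H+\sqrt2Z$, Gaussian integration by parts in $Z$ gives
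$$\mathbb E[\langle v,G\rangle\xi^l]=a_{l+1}-la_{l-1}.$$
With probability at least $\frac12$, the program is solved, and the empirical means of $\xi^{2k}$ and of $\langle v,G\rangle\xi^l$ for $l<2k$ are all within $\delta_0$ of their expectations. We claim that $\frac1n\sum_i\langle v,z_i\rangle^{2k}>\delta_0^{2k}$ on this event.

Suppose otherwise. The first constraint in (8) and the triangle inequality give $(\frac1n\sum_i\langle v,\psi_i\rangle^{2k})^{1/2k}\le2\delta_0$. The remaining constraints and Hölder's inequality then give
$$|a_{l+1}-la_{l-1}|\le2\delta_0+2\delta_0(a_{2k}+1)^{l/2k}\qquad(0\le l<2k).\tag{9}$$
Take $l=2k-1$ and use $a_{2k-2}\le a_{2k}^{1-1/k}$. This gives $a_{2k}+1\le(2k+4)(a_{2k}+1)^{1-1/2k}$, and so $a_{2k}+1\le(2k+4)^{2k}$.

The right-hand side of (9) is therefore at most $C_k\delta_0$, where $C_k$ depends only on $k$. Standard Gaussian moments satisfy $a_{l+1}=la_{l-1}$ exactly. By induction, the first $2k$ moments of $\xi$ are within $C_k'\delta_0$ of the Gaussian ones.

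The identity $\sqrt2\xi=\langle v,X\rangle-\langle v,Z\rangle$ relates the moments of $\xi$ and of $\langle v,X\rangle$ by a fixed invertible triangular system. So the first $2k$ moments of $\langle v,X\rangle$ are within $C_k''\delta_0$ of the Gaussian ones. For $\delta_0\le\delta/C_k''$, this contradicts Lemma C.1.

The claim follows, and hence $\mathbb E\langle v,z\rangle^{2k}\ge\delta_0^{2k}/2$. ∎

## D Proof of Lemma 3.6

We attach to each edge a test function that has a large integral against $\nu$. We then show that these functions are nearly orthogonal under the Gaussian.

**Test functions.** Put $h=12q^2\tau/\kappa$. For an edge $w$ with threshold $t$, let $J=[t-h,t]$. Let $\Pi$ be the orthogonal projection in $L^2(J)$ onto polynomials of degree less than $q$. Define
$$\phi_w=\mathbf 1_{[t-\tau,t]}-\Pi\mathbf 1_{[t-\tau,t]}\ \text{ on }J,\qquad\phi_w=0\ \text{ elsewhere}.$$
The orthonormal Legendre polynomial of degree $i$ on $J$ is bounded by $\sqrt{(2i+1)/h}$. Hence $|\Pi\mathbf 1_{[t-\tau,t]}|\le\tau q^2/h=\kappa/12$ on $J$. It follows that $|\phi_w|\le2$ and
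$$\int\phi_w(\langle w,x\rangle)\,d\nu\ge\nu(t-\tau\le\langle w,x\rangle\le t)-\frac\kappa{12}\nu(\langle w,x\rangle\le t)\ge\frac{e^{-L}}2 .\tag{10}$$

**Near-orthogonality.** Let $w\ne w'$ belong to the set, and let $X\sim N(0,I)$. Given $\langle w',X\rangle$, the variable $\langle w,X\rangle$ is Gaussian with standard deviation
$$s=\tfrac12\|w-w'\|\,\|w+w'\|\ge\frac{35q^2\tau}{\sqrt2\,\kappa}\ge2h .$$
By Fourier inversion, the $q$th derivative of its conditional density is bounded by $q!\,s^{-q-1}$. On $J$, this density is therefore within $h^qs^{-q-1}$ of a Taylor polynomial of degree less than $q$. Since $\phi_w$ is orthogonal to that polynomial, its conditional expectation is at most $2(h/s)^{q+1}\le2^{-q}$ in absolute value. Thus
$$\big|\mathbb E\,\phi_w(\langle w,X\rangle)\,\phi_{w'}(\langle w',X\rangle)\big|\le2^{1-q}.\tag{11}$$

**Counting.** Let the set have $n$ elements, and put $F(x)=\sum_w\phi_w(\langle w,x\rangle)$. By (10), the Cauchy–Schwarz inequality and (11),
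$$\frac{n^2e^{-2L}}4\le\int F^2d\nu\le e^L\,\mathbb EF(X)^2\le e^L(4n+2^{1-q}n^2).$$
Since $L\ge8$, we have $2^q\ge16e^{3L}$. The term in $n^2$ on the right is then at most half of the left-hand side, and so $n\le32e^{3L}$. ∎

## E Proof of Theorem 4.2

The target will be a threshold on one coordinate, perturbed by bounded noise along a hidden direction. Two labelers require this noise, and a third rules out Gaussian noise as a substitute.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$b=\Phi^{-1}(1-4\epsilon),\qquad h=\frac{2\Phi^{-1}(1-\mu/20)}b,\qquad t=\frac\mu{20h},\qquad k=\lfloor t^2/20\rfloor .$$
For small $\epsilon$ we have $h=\Theta(1/\sqrt{\ln(1/\epsilon)})$ and $c\ln(1/\epsilon)\le k\le\ln(1/\epsilon)$.

**A bounded variable with Gaussian moments.** Let $\mathcal L_0,\dots,\mathcal L_k$ be the orthonormal Legendre polynomials on $J=[-\sqrt k,\sqrt k]$. Define
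$$p=\sum_{i\le k}\Big(\int_{|y|>t}\mathcal L_i\varphi\Big)\mathcal L_i,\qquad\chi=\varphi\mathbf 1_{[-t,t]}+p\mathbf 1_J .$$
Then $\chi$ is even, is supported on $[-t,t]$, and has the same moments as $\varphi$ of orders $0,\dots,k$.

We have $|\mathcal L_i(y)|\le\sqrt{2i+1}\,\max(1,2|y|/\sqrt k)^i$ and $\int y^{2k}\varphi\le k^k$. By the Cauchy–Schwarz inequality, on $J$,
$$|p|\le(k+1)^2\int_{|y|>t}(2|y|/\sqrt k)^k\varphi\le(k+1)^22^ke^{-t^2/4}\le8^ke^{-5k}\le\tfrac12\varphi(\sqrt k).$$
So $\chi$ is a probability density with $\chi\le\frac32\varphi$.

**The instance.** Write $x=(s,x')\in\mathbb R\times\mathbb R^d$. For a unit $v\in\mathbb R^d$, let $P_v$ have density $(\chi/\varphi)(\langle v,x'\rangle)$ with respect to $N(0,I)$. Let $J_1=[-2h,-h]$, and let $J_2\subset(1,\infty)$ be an interval with the same Gaussian mass. The labelers are defined as follows, and abstain elsewhere.

- $g_1=\mathrm{sign}(s)$ for $1<|s|\le2$, with $\eta_1=0$.
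- $g_2=+1$ for $s\in J_1\cup J_2$, with $\eta_2=\frac14+\frac\mu{20}$.
- $g_3=-1$ for $-s\in J_1\cup J_2$, with $\eta_3=\eta_2$.

Each labeler has coverage at least $\epsilon$, and its coverage is the same under $P_v$ and $N(0,I)$.

Under $P_v$, the halfspace $\mathrm{sign}(s+\langle v,x'\rangle/t)$ equals $\mathrm{sign}(s)$ whenever $|s|>1$. For $s\in J_1$, it differs from $+1$ only if $\langle v,x'\rangle\le2ht=\mu/10$. This has probability at most $\frac12+\frac\mu{10}$, because $\chi$ is even and bounded by 1. The same holds symmetrically for $g_3$, so (A1) holds.

**Under $N(0,I)$, every halfspace has $\mathrm{err}_j>(2-\mu)\eta_j+2\epsilon$ for some $j$.** Consider $\mathrm{sign}(\alpha s+\theta+\langle w,x'\rangle)$, and suppose that $\mathrm{err}_1\le2\epsilon$. Then there are $s_+\in(1,2]$ and $s_-\in[-2,-1)$ at which the conditional error is at most $4\epsilon$. This gives
$$\alpha s_++\theta\ge b\|w\|,\qquad\alpha s_-+\theta\le-b\|w\|,$$
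with strict inequalities if $w=0$. Hence $\alpha>0$ and $\|w\|\le2\alpha/b$.

By the symmetry between $g_2$ and $g_3$, we may assume $\theta\le0$. For $s\in J_1$, the halfspace then predicts $-1$ with probability at least $\Phi(hb/2)=1-\mu/20$. For small $\epsilon$,
$$\mathrm{err}_2\ge\frac12-\frac\mu{40}>\frac12-\frac{3\mu}{20}+2\epsilon\ge(2-\mu)\eta_2+2\epsilon .$$

**Queries do not distinguish $P_v$ from $N(0,I)$.** Let $\phi$ be a query with $|\phi|\le1$. Average out $s$, and let $\phi_i$ be the normalized Hermite coefficient tensors of the resulting function, so that $\sum_i\|\phi_i\|_F^2\le1$. The normalized Hermite coefficients $\chi_i$ of $\chi/\varphi$ vanish for $1\le i\le k$, and $\sum_{i>k}\chi_i^2\le\frac12$. Therefore
$$(\mathbb E_{P_v}\phi-\mathbb E_{N(0,I)}\phi)^2=\Big(\sum_{i>k}\chi_i\langle\phi_i,v^{\otimes i}\rangle\Big)^2\le\sum_{i>k}\langle\phi_i,v^{\otimes i}\rangle^2 .$$
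For independent uniform unit vectors $v,v'$ and $i>k$,
$$\mathbb E\langle\phi_i,v^{\otimes i}\rangle^2=\langle\phi_i\otimes\phi_i,\mathbb Ev^{\otimes2i}\rangle\le\|\phi_i\|_F^2\big(\mathbb E\langle v,v'\rangle^{2i}\big)^{1/2}\le\|\phi_i\|_F^2\,(k/d)^{k/2}.$$
By Markov's inequality, for every $\tau>0$,
$$\Pr_v\big(|\mathbb E_{P_v}\phi-\mathbb E_{N(0,I)}\phi|>\tau\big)\le\tau^{-2}(k/d)^{k/2}.\tag{12}$$

**Conclusion.** Choose $v$ uniformly, and consider the execution in which every query is answered by its Gaussian expectation. Its queries and its output are independent of $v$. By (12), these answers are valid for $P_v$ except with probability $N\tau^{-2}(k/d)^{k/2}$.

Under $N(0,I)$, the output has $\mathrm{err}_j>(2-\mu)\eta_j+2\epsilon$ for some $j$. Apply (12), with tolerance $\epsilon^2$, to the indicator of its mistakes against $g_j$. Except with probability $\epsilon^{-4}(k/d)^{k/2}$, its error under $P_v$ still exceeds $(2-\mu)\eta_j+\epsilon$. Success with probability $\frac12$ thus requires
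$$N\tau^{-2}+\epsilon^{-4}\ge\tfrac12(d/k)^{k/2}\ge\tfrac12d^{k/4},$$
where we used $d\ge k^2$. For small $\epsilon$ we have $d^{k/4}\ge4\epsilon^{-4}$, and the stated bound follows.

**Exactly Gaussian inputs.** Let $X\sim N(0,I)$. With probability $\frac23(\chi/\varphi)(\langle v,x'\rangle)$, let the three labelers output $g(x)=(g_1,g_2,g_3)(x)$. Otherwise let all three abstain. The laws $D_j$ are the same as under $P_v$, and the coverages are multiplied by $\frac23$. A query $\phi$ on inputs and outputs has expectation
$$\mathbb E_{N(0,I)}\phi(X,\emptyset)+\tfrac23\,\mathbb E_{P_v}\big[\phi(X,g(X))-\phi(X,\emptyset)\big].$$
It can therefore be answered with one query to $P_v$ of tolerance $\frac34\tau$, and the bound carries over. ∎
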